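# On the Sample Complexity of Learning Kinetic Langevin Dynamics at a Fixed Lag in Besov Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic Langevin dynamics moves a particle through an energy landscape and injects noise only into its velocity. When one trajectory is recorded at a fixed time lag, the available guarantees learn the energy through the invariant density, and so they stop at the rate for independent samples. We determine the minimax rate and find that it is polynomially faster. For an energy of Besov smoothness $\alpha$ on the $d$-dimensional torus, $L^2$ accuracy $\epsilon$ takes $n=\Theta(\epsilon^{-2-(d-1/3)/\alpha})$ observations of position and velocity, compared with $\Theta(\epsilon^{-2-d/\alpha})$ independent draws from the Gibbs law. This holds in every dimension and for every fixed lag and friction, has no logarithmic gap, and extends to the score. If the velocities are withheld, the sample complexity returns exactly to the order of independent sampling.

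## 1 Introduction

Kinetic, or underdamped, Langevin dynamics is a basic model of noisy motion with inertia. It underlies sampling algorithms (Cheng et al., 2018), generative models (Dockhorn et al., 2022) and data-driven descriptions of physical systems (Brückner et al., 2020). The associated learning problem is to recover the energy $U$, or the score $-\nabla U$, from a recorded trajectory. We study it when $U$ is nonparametric and the time between records does not shrink with the sample size.

At a fixed lag, increments of the velocity give a biased estimate of the force. The established remedy is to ignore the dynamics: positions have the invariant density $\mu_U\propto e^{-U}$, so density estimation recovers $U$ (Gobet et al., 2004, §3.3.7; Nickl, 2024, §1). This attains the rate for independent data, which cannot be improved for the invariant density of an elliptic diffusion sampled at low frequency (Amorino & Gloter, 2022). Kinetic dynamics is not elliptic, and we know of no minimax theory for it at a fixed lag. This leaves the following question.

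> *What is the optimal rate for learning an energy from kinetic Langevin dynamics at a fixed lag? Can such a trajectory be more informative than independent samples?*

**Our contributions.** We answer both parts. Table 1 summarizes the results, which are stated in Section 5.

- First, we prove that the minimax $L^2$ rate from positions and velocities is $n^{-\alpha/(2\alpha+d-1/3)}$. Our estimator learns the Fourier coefficient of $U$ at a high frequency $k$ from the transitions whose initial velocity is nearly orthogonal to $k$.
- Second, we prove that the minimax rate from the positions of the same trajectory is $n^{-\alpha/(2\alpha+d)}$. The gain therefore requires the velocities, although each velocity is a standard Gaussian vector independent of the current position.

**Table 1.** Observations needed to learn $U$ to $L^2$ accuracy $\epsilon$. The second row specializes the cited approach to our model.

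| Work | Data | Sample complexity | Remark |
|---|---|---|---|
| Classical (Tsybakov, 2009) | Independent draws | $\Theta(\epsilon^{-2-d/\alpha})$ | No dynamics |
| Invariant-density estimation (Gobet et al., 2004; Comte et al., 2017) | Fixed lag | $O(\epsilon^{-2-d/\alpha})$ | Ignores transitions |
| This work | Fixed lag, positions | $\Theta(\epsilon^{-2-d/\alpha})$ | Matching bounds |
| This work | Fixed lag, positions and velocities | $\Theta(\epsilon^{-2-(d-1/3)/\alpha})$ | Matching bounds |

**Problem scope.** Our results are statistical. The estimator searches a finite net and evaluates the transition operator of a pilot model, and we make no claim about its running time. Constants depend on the lag.

**Notations.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure $dx$, and $\nu$ is the standard Gaussian law on $\mathbb R^d$. We write $f_k=\int f e^{-ik\cdot x}dx$, $e_k=k/|k|$ and $\|f\|_{H^r}^2=|f_0|^2+\sum_{k\ne0}|k|^{2r}|f_k|^2$. The constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ depend only on the parameters $d,\alpha,p,R,r,\gamma,\tau$ introduced below.

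## 2 Related Work

**Elliptic diffusions at a fixed lag.** Hansen & Scheinkman (1995) derived moment conditions from the fact that a generator commutes with its semigroup. We use one of these conditions. Gobet et al. (2004) found the minimax rates for the coefficients of a scalar diffusion. In several dimensions, Nickl (2024) proved consistency for the diffusivity, and Alberti et al. (2024) obtained algebraic rates on general smooth convex domains. These rate results use the eigenfunctions of a self-adjoint elliptic generator. The kinetic generator is neither self-adjoint nor elliptic.

**Kinetic diffusions.** Cattiaux et al. (2014) and Comte et al. (2017) analyzed kernel estimators of the invariant density from discrete observations. Delattre et al. (2022) and Dexheimer & Strauch (2022) obtained rates from continuous observations. A continuous record can beat the independent-sample rate even for elliptic diffusions (Dalalyan & Reiß, 2007), because it contains arbitrarily short time increments. Our data contain no such increments.

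**Learning from dynamics.** Glauber trajectories can make graphical models computationally easier to learn than independent samples do (Bresler et al., 2018; Gaitonde et al., 2025). The separation proved here is in the statistical exponent.

## 3 Preliminaries

For a friction $\gamma>0$ and $\sigma=\sqrt{2\gamma}$, kinetic Langevin dynamics on $\mathbb T^d\times\mathbb R^d$ is
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sigma\,dW_t. \tag{1}$$
Its invariant law is $\pi_U=\mu_U(x)\,dx\,\nu(dv)$, where $\mu_U=e^{-U}/\int e^{-U}$. The generator and its adjoint in $L^2(\pi_U)$ are
$$L_U=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v),$$
$$L_U^\dagger=-v\cdot\nabla_x+\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).$$

**Fixed-lag regime.** Fix $\tau>0$ and let $Z_i=(X_{i\tau},V_{i\tau})$. The transition operator is $P_Uf(z)=\mathbb E[f(Z_1)\mid Z_0=z]$.

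**Phase task.** The learner observes $Z_0,\dots,Z_n$.

**Position task.** The learner observes only $X_0,X_\tau,\dots,X_{n\tau}$.

### 3.1 A moment identity

Let $\psi\in C_c^\infty(\mathbb R^d)$ be a function of the velocity. Let $\phi(x,v)$ have compact support, with $\nabla\phi$ and $\nabla_v^2\phi$ continuous. Then (Hansen & Scheinkman, 1995)
$$\mathbb E_{Z_0\sim\pi_U}\big[\phi(Z_0)\,L_U\psi(Z_1)-L_U^\dagger\phi(Z_0)\,\psi(Z_1)\big]=0. \tag{2}$$
For smooth $U$, this follows from $P_UL_U\psi=L_UP_U\psi$ and integration by parts. It extends to $U\in C^2$ by mollifying $U$.

### 3.2 Besov spaces

**Definition 3.1.** Let $\Delta_hf=f(\cdot+h)-f$. The space $B^\alpha_{p,\infty}(\mathbb T^d)$ has the norm
$$\|f\|_{B^\alpha_{p,\infty}}=\|f\|_p+\sup_{h\ne0}|h|^{-\alpha}\big\|\Delta_h^{\lfloor\alpha\rfloor+1}f\big\|_p.$$
For $R>0$, our class of energies is $\mathcal U=\{U:\int U=0,\ \|U\|_{B^\alpha_{p,\infty}}\le R\}$.

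## 4 Moment Correction for Kinetic Langevin Dynamics

Algorithm 1 is a one-step correction of a pilot estimate, in the sense of Bickel et al. (1993). It uses fixed functions $\psi_1,\dots,\psi_J\in C_c^\infty(\mathbb R^d)$ of the velocity. Lemma A.1 constructs them so that the vector fields $a_j^U=\nabla_vP_U\psi_j-v\,P_U\psi_j$ satisfy
$$\sum_{j=1}^J a_j^U(x,v)\,a_j^U(x,v)^\top\succeq cI\qquad\text{for all }U\in\mathcal U,\ x\in\mathbb T^d,\ |v|\le1. \tag{3}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. For $k\in\mathbb Z^d\setminus\{0\}$, define
$$g_k(v)=\frac{\chi(|k|^{1/3}e_k\cdot v)}{\int\chi(|k|^{1/3}e_k\cdot w)\,\chi(|w|)\,\nu(dw)}.$$
The denominator is of order $|k|^{-1/3}$.

Let $n_0=\lfloor n/3\rfloor$, and let $\mathbb E_n$ average a function of $(z,z')$ over the pairs $(Z_i,Z_{i+1})$ with $2n_0\le i<3n_0$. Put $\eta=(\log n/n)^{1/(2\alpha+d)}$. Let $\mathcal N\subset\mathcal U$ be a smallest $\eta^\alpha$-net of $\mathcal U$ in $L^p$, and let $\mathcal K_\eta$ be the kernel in Lemma B.4.

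**Algorithm 1** (input: the data and cutoffs $K_0\le K$).

1. Form $\tilde\mu=n_0^{-1}\sum_{i=1}^{n_0}\mathcal K_\eta(\cdot-X_{i\tau})$. Choose the pilot $\bar U\in\mathcal N$ that minimizes $\|\mu_{\bar U}-\tilde\mu\|_p$.
2. For $0<|k|\le K_0$, set $\hat D_k=-\mathbb E_n[e^{-ik\cdot x}/\mu_{\bar U}(x)]$.
3. For $K_0<|k|\le K$, set $\hat D_k=i|k|^{-1}\mathbb E_n\Phi_k$, where
$$c_j=\frac{\chi(|v|)}{\mu_{\bar U}(x)}\Big(\sum_l a_l^{\bar U}(a_l^{\bar U})^\top\Big)^{-1}a_j^{\bar U},\qquad \phi_{k,j}=e^{-ik\cdot x}g_k(v)\,e_k\cdot c_j,$$
$$\Phi_k(z,z')=\sum_j\Big[\phi_{k,j}(z)\,L_{\bar U}\psi_j(z')-L_{\bar U}^\dagger\phi_{k,j}(z)\,\psi_j(z')\Big].$$
4. Return $\hat U$, the $L^2$ projection of $\operatorname{Re}\sum_{0<|k|\le K}(\bar U_k+\hat D_k)e^{ik\cdot x}$ onto the closed convex set $\mathcal U$.

The weights $c_j$ are set to zero for $|v|>1$. If $K_0=K$, line 3 is empty and the algorithm uses positions only.

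## 5 Main Result

We make one assumption on the data and one on the energy.

**Assumption 5.1** (Stationary sampling). The friction $\gamma$ and the lag $\tau$ are fixed and known, and $Z_0\sim\pi_U$.

**Assumption 5.2** (Besov energy). $U\in\mathcal U$, with $2\le p\le\infty$ and $\alpha>2+d/p$.

Assumption 5.2 makes the force continuously differentiable. It requires neither convexity of $U$ nor any relation between $R$, $\gamma$ and $\tau$.

**Example 5.1.** Taking $p=\infty$ covers Hölder energies of any order $\alpha>2$, in every dimension. Taking $p=2$ covers Sobolev energies of order $\alpha>2+d/2$.

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2, for every $d\ge1$, every $0\le r<\alpha$ and all sufficiently large $n$,*
$$\inf_{\hat U}\sup_{U\in\mathcal U}\Big(\mathbb E\|\hat U-U\|_{H^r}^2\Big)^{1/2}\asymp
\begin{cases}
n^{-\frac{\alpha-r}{2\alpha+d-1/3}}&\text{for the phase task},\\[2pt]
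n^{-\frac{\alpha-r}{2\alpha+d}}&\text{for the position task}.
\end{cases}$$
*Algorithm 1 attains the first rate with $K=n^{1/(2\alpha+d-1/3)}$ and $K_0=K^{1-1/(3d)}$. It attains the second with $K_0=K=n^{1/(2\alpha+d)}$.*

The cases $r=0$ and $r=1$ give the following statement.

**Proposition 5.1** (Sample complexity form of Theorem 5.1). *In the phase task, learning the energy to $L^2$ accuracy $\epsilon$ takes $\Theta(\epsilon^{-2-(d-1/3)/\alpha})$ observations, and learning the score takes $\Theta(\epsilon^{-2-(d+5/3)/(\alpha-1)})$. In the position task, the corresponding numbers are $\Theta(\epsilon^{-2-d/\alpha})$ and $\Theta(\epsilon^{-2-(d+2)/(\alpha-1)})$.*

The densities $\mu_U$ are bounded above and below on $\mathcal U$, so their Hellinger distance is equivalent to $\|U-U'\|_2$. The case $r=0$ therefore also gives the optimal rate for learning the Gibbs distribution.

**On the role of velocities.** Independent draws from $\pi_U$ are no more useful than independent draws from $\mu_U$, since their velocities are ancillary. By Theorem 5.1, dependence between positions does not improve the rate either. The improvement needs velocities and dependence together. A particle that crosses a fine ripple of $U$ quickly feels an oscillating force whose effect nearly cancels. A particle that starts almost parallel to the ripple receives a net impulse, which remains visible at the next observation. The recorded velocity tells the learner which particles are of the second kind.

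## 6 Technical Review

The proof has three main ingredients, which we describe informally here.

The first is the choice of test function in (2). Consider $\phi=e^{-ik\cdot x}g(v)$, where $g$ has unit mass on the slab $|e_k\cdot v|\le w$. An error in the coefficient $U_k$ changes the moment by about $|k|$ times that error. Transport multiplies $\phi$ by at most $|k|w$, and diffusion multiplies it by about $w^{-2}$. The variance of the resulting estimate of $U_k$ is of order
$$\frac{(|k|w+w^{-2})^2}{n\,w\,|k|^2}\asymp\frac1n\Big(w+\frac1{|k|^2w^5}\Big).$$
At $w=|k|^{-1/3}$ this is $|k|^{-1/3}/n$, whereas independent data give $1/n$. This width is the classical hypoelliptic scaling of kinetic equations (see Bouchut, 2002).

The second ingredient is the nondegeneracy condition (3): a small impulse at time zero must remain detectable at time $\tau$. We prove this for every lag by testing with $\exp(\theta e\cdot V_\tau)$ for large $\theta$. This weight favors paths that accelerate in the direction $e$, and along such paths the derivative of the force in that direction averages out.

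The third ingredient gives the lower bound. Around $U=0$, the linearized likelihood is a conditional expectation in a Gaussian model. At time distance $t$ from an observed state, the position has conditional variance of order $t^3$. At distance $t$ from an observed position alone, it has conditional variance of order $t^2$. These two orders produce the two rates. Appendix A gives the complete proof.

## 7 Conclusion and Discussion

We determined the sample complexity of learning a kinetic Langevin energy at a fixed lag. Relative to independent sampling, observing the full state lowers the effective dimension by exactly one third, and observing positions alone leaves it unchanged. Two extensions remain open.

**Relaxing the equilibrium assumption.** Our lower bounds also apply to classes of non-conservative forces that contain our gradient fields. Our upper bound uses the explicit form of $\pi_U$ and the value of $\gamma$, so it covers neither such forces nor an unknown friction.

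**Relaxing the fixed lag.** We have not tracked how the constants depend on $\tau$. A bound that is sharp jointly in $n$ and $\tau$ would connect Theorem 5.1 to continuous observation and to independent sampling.

## A Proof of Theorem 5.1

Step 1 constructs the test functions. Steps 2–4 prove the upper bounds, and Step 5 proves the lower bounds. By Lemma B.4, $\mathcal U$ is bounded in $C^{2+\lambda}$ for some $\lambda\in(0,1)$. In particular, $\mu_U\asymp1$.

### Step 1: A nondegenerate family of test functions

**Lemma A.1.** *There are $\psi_1,\dots,\psi_J\in C_c^\infty(\mathbb R^d)$, depending only on the fixed parameters, for which (3) holds.*

*Proof.* Write $F=-\nabla U$, and start (1) at $(x,v)$ with $|v|\le1$. For a unit vector $e$ and $\theta\ge1$, let $\psi(v)=\exp(\theta e\cdot v)$ and $u=P_U\psi$. We claim that
$$e\cdot\nabla_v\log u(x,v)=\theta\exp(-\gamma\tau)+O(\sqrt\theta). \tag{4}$$

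*A derivative formula.* We use a Bismut-type argument, as in Guillin & Wang (2012). Let $\xi(t)=t-t^2/(2\tau)$, so that $\xi(0)=0$, $\xi'(0)=1$ and $\xi'(\tau)=0$. The path $(X+\varepsilon\xi e,\,V+\varepsilon\xi'e)$ starts at $(x,v+\varepsilon e)$ and ends with velocity $V_\tau$. It solves (1) with $\sigma\,dW$ replaced by
$$\sigma\,dW+\big[\varepsilon(\xi''+\gamma\xi')e+F(X)-F(X+\varepsilon\xi e)\big]dt.$$
Apply Girsanov's theorem and differentiate at $\varepsilon=0$. This is justified because $\nabla F$ is bounded and continuous and $\psi(V_\tau)$ has all moments. We obtain
$$e\cdot\nabla_v\log u=-\sigma^{-1}\mathbb E_Q\int_0^\tau h_t\cdot dW_t,\qquad h_t=(\xi''+\gamma\xi')e-\xi\,\partial_eF(X_t), \tag{5}$$
where $dQ/d\mathbb P=\psi(V_\tau)/u(x,v)$.

*Comparison with a Gaussian tilt.* Put $w(t)=\exp(-\gamma(\tau-t))$. Then
$$V_\tau=w(0)v+\int_0^\tau wF(X_t)\,dt+\sigma\int_0^\tau w\,dW.$$
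Define $Q_0$ by $dQ_0/d\mathbb P\propto\exp(\sigma\theta\int_0^\tau w\,e\cdot dW)$. Since $F$ is bounded, $dQ/dQ_0\le\exp(C\theta)$. If a random variable $Y$ satisfies $\mathbb E_{Q_0}\exp(cY^2)\le2$, Jensen's inequality gives
$$\exp(c\,\mathbb E_QY^2)\le\mathbb E_Q\exp(cY^2)\le2\exp(C\theta).$$
Hence $\mathbb E_Q|Y|\lesssim\sqrt\theta$ for every such $Y$.

Under $Q_0$, the process $B_t=W_t-\sigma\theta e\int_0^tw$ is a Brownian motion. As $h$ is bounded and adapted, the preceding bound gives $\mathbb E_Q|\int h\cdot dB|\lesssim\sqrt\theta$. Also,
$$V_t=\theta q(t)e+\tilde V_t,\qquad q(t)=2\exp(-\gamma\tau)\sinh(\gamma t),$$
where $\tilde V_t$ is a bounded term plus $\sigma\int_0^t\exp(-\gamma(t-s))\,dB_s$. Thus $\mathbb E_Q|\tilde V_t|\lesssim\sqrt\theta$.

Substitute $dW=dB+\sigma\theta we\,dt$ in (5), and use $\int_0^\tau(\xi''+\gamma\xi')w=[w\xi']_0^\tau=-w(0)$. With $f=e\cdot F$, this yields
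$$e\cdot\nabla_v\log u=\theta w(0)+\theta\,\mathbb E_Q\int_0^\tau\xi w\,\partial_ef(X_t)\,dt+O(\sqrt\theta).$$
To bound the integral, note that
$$\theta q(t)\,\partial_ef(X_t)=\frac d{dt}f(X_t)-\tilde V_t\cdot\nabla f(X_t).$$
The ratio $\xi w/q$ is smooth on $[0,\tau]$, because $\xi$ and $q$ both have a simple zero at $0$. Multiply the last display by this ratio and integrate. The first term is $O(1)$ by integration by parts, and the second has expectation $O(\sqrt\theta)$. This proves (4).

*A finite family.* Fix $\theta$ so large that (4) is at least $2$. Jensen's inequality gives $u\ge\exp(-C\theta)$, so
$$e\cdot(\nabla_vu-vu)\ge u\ge c.$$
Next multiply $\psi$ by $\chi(|v|/M)$. The variable $V_\tau$ has uniformly Gaussian tails, and its derivative in the initial velocity is bounded by Grönwall's inequality. The changes in $u$ and $\nabla_vu$ therefore vanish as $M\to\infty$, uniformly in $e,U,x$ and $|v|\le1$.

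For a large fixed $M$, the resulting fields $a_e=\nabla_vu-vu$ satisfy $e\cdot a_e\ge c$ and $|a_e|\le C$. Keep the directions $e$ in a finite $c/(2C)$-net of the sphere. Every unit vector $y$ then has $y\cdot a_e\ge c/2$ for some retained $e$, which proves (3). ∎

### Step 2: Reduction to a fixed pilot

The function $\tilde\mu-\mathbb E\tilde\mu$ is a trigonometric polynomial of degree $O(1/\eta)$. Its supremum is at most twice its maximum on a grid of $O(\eta^{-d})$ points. Lemmas B.3 and B.4 and a union bound give, with probability at least $1-n^{-2}$,
$$\|\tilde\mu-\mu_U\|_p\lesssim\eta^\alpha+\sqrt{\frac{\log n}{n\eta^d}}+\frac{\log n}{n\eta^d}\lesssim\eta^\alpha.$$
Since $U=-\log\mu_U+\int\log\mu_U$, we have $\|\mu_U-\mu_{U'}\|_p\asymp\|U-U'\|_p$ on $\mathcal U$. On the same event, therefore, $\|\bar U-U\|_p\le C\eta^\alpha$. Call an element of $\mathcal N$ *good* if it obeys this bound. For a good pilot, Lemma B.4 and $\alpha>2+d/p$ show that $D=U-\bar U$ satisfies
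$$\|D\|_2\lesssim\eta^\alpha,\qquad\|\nabla D\|_2\lesssim\eta^{\alpha-1},\qquad\|D\|_\infty+\|\nabla D\|_\infty\lesssim\eta. \tag{6}$$

For a fixed $U'\in\mathcal N$, let $\mathcal L(U')$ be the squared $L^2$ error of lines 2–4 run with pilot $U'$. This variable is bounded and depends only on $(Z_i)_{i\ge2n_0}$. The event $\{\bar U=U'\}$ depends only on $(Z_i)_{i\le n_0}$. Applying the covariance bound of Lemma B.1 to each $U'$ gives
$$\mathbb E\|\hat U-U\|_2^2\le\max_{U'\text{ good}}\mathbb E\mathcal L(U')+C|\mathcal N|\varrho^{n_0}+Cn^{-2}. \tag{7}$$
The middle term is exponentially small because $\log|\mathcal N|\lesssim\eta^{-d}=o(n)$. From now on we may treat $\bar U$ as a fixed good pilot.

### Step 3: A bias and variance analysis

By Lemma B.1, $\operatorname{Var}(\mathbb E_n\Phi)\lesssim n^{-1}\mathbb E|\Phi(Z_0,Z_1)|^2$ for every square-integrable $\Phi$.

#### Step 3.a: Low frequencies

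Let $h=\mu_U/\mu_{\bar U}-1$, so that $D=-\log(1+h)$ up to an additive constant. For $0<|k|\le K_0$, we have $\mathbb E\hat D_k=-h_k$ and $\operatorname{Var}\hat D_k\lesssim1/n$. By (6),
$$\|\log(1+h)-h\|_2\lesssim\|h\|_\infty\|h\|_2\lesssim\eta^{\alpha+1}.$$
Parseval's identity now gives
$$\sum_{0<|k|\le K_0}\mathbb E|\hat D_k-D_k|^2\lesssim K_0^d/n+\eta^{2\alpha+2}. \tag{8}$$

#### Step 3.b: The variance at high frequencies

By (3) and Lemma B.2, the functions $c_j$, $\nabla c_j$ and $\nabla_v^2c_j$ are continuous and uniformly bounded. The function $\phi_{k,j}$ is supported on
$$S_k=\{(x,v):|v|\le1,\ |e_k\cdot v|\le|k|^{-1/3}\},\qquad\pi_U(S_k)\lesssim|k|^{-1/3}.$$
On $S_k$ we have $|k\cdot v|\le|k|^{2/3}$ and $|\nabla^lg_k|\lesssim|k|^{(1+l)/3}$ for $l=0,1,2$. It follows that
$$|\phi_{k,j}|+|L_{\bar U}^\dagger\phi_{k,j}|\lesssim|k|\,\mathbf 1_{S_k}.$$
The functions $\psi_j$ and $L_{\bar U}\psi_j$ are bounded. Hence $\mathbb E|\Phi_k|^2\lesssim|k|^{5/3}$, and
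$$\operatorname{Var}\hat D_k\lesssim|k|^{-1/3}/n. \tag{9}$$

#### Step 3.c: The bias at high frequencies

We have $L_{\bar U}=L_U+\nabla D\cdot\nabla_v$ and $L_{\bar U}^\dagger=L_U^\dagger-\nabla D\cdot\nabla_v$. Apply (2), followed by the Gaussian integration by parts $\int u\nabla_v\phi\,d\nu=-\int\phi\,(\nabla_vu-vu)\,d\nu$. This gives
$$\mathbb E\Phi_k=\sum_j\iint\phi_{k,j}\,\mu_U\big[P_U(\nabla D\cdot\nabla\psi_j)-\nabla D\cdot a_j^U\big]\,dx\,d\nu.$$
By construction, $\mu_{\bar U}\sum_jc_j(a_j^{\bar U})^\top=\chi(|v|)I$ and $\int g_k(v)\chi(|v|)\,d\nu=1$. Therefore
$$\mathbb E\Phi_k=-i|k|D_k+\iint e^{-ik\cdot x}g_k(v)\,e_k\cdot G(x,v)\,dx\,d\nu, \tag{10}$$
where the field
$$G=\sum_jc_j\Big[\mu_UP_U(\nabla D\cdot\nabla\psi_j)-\nabla D\cdot\big(\mu_Ua_j^U-\mu_{\bar U}a_j^{\bar U}\big)\Big]$$
does not depend on $k$.

Since $\nabla D\cdot\nabla\psi_j=\operatorname{div}_x(D\nabla\psi_j)$, Lemma B.1 bounds the first part of $G$ in $L^2(dx\,d\nu)$ by $C\|D\|_2$. Lemma B.2 bounds the second part by $C\|\nabla D\|_2\|\nabla D\|_\infty$. By (6), $\|G\|_{L^2(dx\,d\nu)}\lesssim\eta^\alpha$.

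Now apply Cauchy–Schwarz in $v$ to (10), using $\int g_k^2\,d\nu\lesssim|k|^{1/3}$, and then Parseval's identity in $x$:
$$\sum_{K_0<|k|\le K}|\mathbb E\hat D_k-D_k|^2\lesssim\sum_{|k|>K_0}|k|^{-5/3}\int|G_k(v)|^2d\nu\lesssim K_0^{-5/3}\eta^{2\alpha}. \tag{11}$$

### Step 4: Choosing the cutoffs

Taking the real part and projecting onto $\mathcal U$ do not increase the $L^2$ error. Frequencies above $K$ contribute $O(K^{-2\alpha})$. In the phase task $K_0^d=K^{d-1/3}$, so (7)–(9) and (11) give
$$\mathbb E\|\hat U-U\|_2^2\lesssim K^{-2\alpha}+K^{d-1/3}/n+(\eta^2+K_0^{-5/3})\,\eta^{2\alpha}.$$
The first two terms are equal. For the third, $K_0\ge K^{2/3}$ and
$$K\eta=K^{1/(3(2\alpha+d))}(\log n)^{1/(2\alpha+d)}.$$
These imply $\eta^2+K_0^{-5/3}\lesssim K^{-10/9}$ and $\eta^{2\alpha}\le K^{-2\alpha+1/3}\log n$. The third term is thus $o(K^{-2\alpha})$.

In the position task, (7) and (8) give the bound $K^{-2\alpha}+K^d/n+\eta^{2\alpha+2}\lesssim K^{-2\alpha}$.

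In both tasks $\hat U-U$ is bounded in $B^\alpha_{p,\infty}$. Splitting its Fourier series at $K$ and using Lemma B.4,
$$\mathbb E\|\hat U-U\|_{H^r}^2\lesssim K^{2r}\,\mathbb E\|\hat U-U\|_2^2+K^{2r-2\alpha}\lesssim K^{2r-2\alpha}.$$
This proves both upper bounds.

### Step 5: The lower bounds

For an integer $1\le m\le n$, let $\mathcal E_m$ be the following experiment. Run the trajectory for $\lceil n/m\rceil$ blocks of $m$ steps. Reveal $X_0$, every displacement $\int_{(i-1)\tau}^{i\tau}V_t\,dt\in\mathbb R^d$, and the velocities at the endpoints of the blocks. The data of the phase task are a function of $\mathcal E_1$. The data of the position task are a function of every $\mathcal E_m$.

#### Step 5.a: A Gaussian computation

Take $d=1$, $U=0$, $V_0\sim\nu$ and $T=m\tau$. Put $Y_t=\int_0^tV_s\,ds$, and let $\mathcal G$ be generated by $V_0,V_T,Y_\tau,\dots,Y_{m\tau}$.

**Lemma A.2.** *For $\kappa\ge1$,*
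$$I_m(\kappa):=\mathbb E\,\Big|\mathbb E\Big[\int_0^Te^{i\kappa Y_t}dW_t\,\Big|\,\mathcal G\Big]\Big|^2\lesssim\kappa^{-2}\big(\kappa^{1/3}+m+m^2\kappa^{-2}\big).$$

*Proof.* Let $\beta(t)=(1-e^{-\gamma t})/\gamma$. Then $Y_t=\beta(t)V_0+\int y_t\,dW$, with kernel $y_t(s)=\sigma\beta(t-s)\mathbf 1_{s<t}$. Let $\mathcal S\subset L^2[0,T]$ be spanned by $y_\tau,\dots,y_{m\tau}$ and $e^{\gamma s}$. Its elements are continuous, and on each grid interval they are linear combinations of $1$ and $e^{\gamma s}$. For an orthonormal basis $(f_j)$ of $\mathcal S$, the field $\mathcal G$ is generated by $V_0$ and the variables $\int f_j\,dW$.

Let $\rho_t$ be the component of $y_t$ orthogonal to $\mathcal S$, and define
$$\bar Y_t=\mathbb E[Y_t\mid\mathcal G],\qquad\varsigma_t^2=\operatorname{Var}(Y_t\mid\mathcal G)=\|\rho_t\|_2^2,\qquad b_t=\sum_jf_j(t)\int f_j\,dW.$$

We use two facts about a linear combination of $1$ and $e^{\gamma s}$ on an interval of length at most $\tau$.

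- Its derivative has constant sign and varies by at most a factor $e^{\gamma\tau}$.
- If the interval has length at least $\tau/2$, the function and its derivative are bounded by $C$ times its $L^2$ norm there.

The second fact gives $|f(t)|\lesssim\|f\|_2$ on $\mathcal S$, and hence $\operatorname{Var}b_t=\sum_jf_j(t)^2\lesssim1$.

Fix $t$ off the grid, and let $\delta_t$ be its distance to the nearest grid point. The function $\rho_t$ is continuous and has the same piecewise form, with one additional breakpoint at $t$, where its derivative jumps by $\sigma$. One of the two pieces adjacent to $t$ has length at least $\tau/2$, so
$$|\rho_t(t)|\lesssim\varsigma_t. \tag{12}$$
One of the one-sided derivatives at $t$ has magnitude at least $\sigma/2$, and both adjacent pieces have length at least $\delta_t$. The first fact therefore gives $\varsigma_t^2\gtrsim\delta_t^3$.

Suppose in addition that the nearest grid point is neither $0$ nor $T$. The piece of length $\delta_t$ then lies between two pieces of length at least $\tau/2$. By continuity, the values of $\rho_t$ at both of its ends are $O(\varsigma_t)$, so its slope is $O(\varsigma_t/\delta_t)$. The slope on the other side of $t$ is $O(\varsigma_t)$. The jump of size $\sigma$ forces $\varsigma_t\gtrsim\delta_t$. Together, the two lower bounds on $\varsigma_t$ give
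$$\int_0^Te^{-c\kappa^2\varsigma_t^2}dt\lesssim\kappa^{-2/3}+m\kappa^{-1}. \tag{13}$$

For jointly Gaussian $A$ and $Y$, we have $\mathbb E[Ae^{i\kappa Y}]=(\mathbb EA+i\kappa\operatorname{Cov}(A,Y))\,\mathbb Ee^{i\kappa Y}$. Given $\mathcal G$, the increment $W_{t+h}-W_t$ has mean $\int_t^{t+h}b_s\,ds$ and covariance $\int_t^{t+h}\rho_t(s)\,ds$ with $Y_t$. Passing to the $L^2$ limit in the Itô sums yields
$$\mathbb E\Big[\int_0^Te^{i\kappa Y_t}dW_t\,\Big|\,\mathcal G\Big]=\int_0^T\big(b_t+i\kappa\rho_t(t)\big)\,e^{i\kappa\bar Y_t-\kappa^2\varsigma_t^2/2}\,dt.$$

Expand the second moment as a double integral, and put
$$\Sigma_{t,t'}=\operatorname{Var}(\bar Y_t-\bar Y_{t'})+\varsigma_t^2+\varsigma_{t'}^2.$$
The variables $b_t$, $b_{t'}$ and $\bar Y_t-\bar Y_{t'}$ are centered and jointly Gaussian. Gaussian integration by parts, together with (12) and $\operatorname{Var}b_t\lesssim1$, bounds the modulus of the expected integrand by
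$$C(1+\kappa^2\Sigma_{t,t'})\,e^{-\kappa^2\Sigma_{t,t'}/2}\lesssim e^{-\kappa^2\Sigma_{t,t'}/4}.$$
Since $V$ has covariance $e^{-\gamma|t-t'|}$, we also have $2\Sigma_{t,t'}\ge\operatorname{Var}(Y_t-Y_{t'})\gtrsim\min(|t-t'|,1)^2$. Thus $\Sigma_{t,t'}\gtrsim\varsigma_t^2+\min(|t-t'|,1)^2$. Integrating over $t'$ and then using (13),
$$I_m(\kappa)\lesssim\big(\kappa^{-1}+me^{-c\kappa^2}\big)\big(\kappa^{-2/3}+m\kappa^{-1}\big),$$
which implies the claim. ∎

#### Step 5.b: Bounding the Kullback–Leibler divergence

**Lemma A.3.** *Let $U\in\mathcal U$ be smooth, with $m\|\nabla U\|_\infty\le1$. The laws of $\mathcal E_m$ under $U$ and under $0$ satisfy*
$$\mathrm{KL}(\mathbb P_U\|\mathbb P_0)\lesssim1+n\Big(m^{-1}\|U\|_{H^{1/6}}^2+\|U\|_2^2+m\|U\|_{H^{-1}}^2+\|\nabla U\|_\infty^4\Big).$$

*Proof.* Expectations are under the stationary model with $U=0$. Let $\mathcal G$ now be generated by the observations of the first block, including $Z_0$. Put
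$$M_t=-\sigma^{-1}\int_0^t\nabla U(X_s)\cdot dW_s,\qquad b=\|\nabla U\|_\infty^2.$$

*The linear term.* Expand $U$ in its Fourier series. The $k$th term of $M_T$ is $-i\sigma^{-1}|k|U_ke^{ik\cdot X_0}$ times the integral in Lemma A.2, taken for the motion along $e_k$ with $\kappa=|k|$. This motion is independent of the motion orthogonal to $e_k$. The point $X_0$ is uniform and independent of $(V_0,W)$, so different frequencies remain orthogonal after conditioning. Hence
$$\mathbb E\big(\mathbb E[M_T\mid\mathcal G]\big)^2=\sigma^{-2}\sum_{k\ne0}|k|^2|U_k|^2I_m(|k|)\lesssim\|U\|_{H^{1/6}}^2+m\|U\|_2^2+m^2\|U\|_{H^{-1}}^2. \tag{14}$$

*One step.* Let $\ell_i$ be the likelihood ratio of the $i$th displacement and $V_{i\tau}$, given $Z_{i-1}$. By Girsanov's theorem and the Markov property, $\ell_i$ is the conditional expectation, given the data of $\mathcal E_1$, of the stochastic exponential of $M$ over the $i$th step. Write
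$$\ell_i=1+A_i+B_i,$$
where $A_i$ is the conditional expectation of $M_{i\tau}-M_{(i-1)\tau}$ given the same data. Both $(A_i)$ and $(B_i)$ are martingale differences.

The stochastic exponential $\Lambda$ of $M$ satisfies $\Lambda_t-1-M_t=\int_0^t(\Lambda_s-1)\,dM_s$. It also satisfies $\mathbb E[(\Lambda_t-1)^2\mid Z_0]\le e^{tb/\sigma^2}-1$. Combining these with (14) for $m=1$,
$$\mathbb E[(\ell_i-1)^2\mid Z_{i-1}]\lesssim b,\qquad\mathbb EB_i^2\lesssim b^2,\qquad a:=\mathbb E(\ell_i-1)^2\lesssim\|U\|_{H^{1/6}}^2+b^2.$$

*One block.* The products $\Pi_j=\ell_1\cdots\ell_j$ obey
$$\Pi_j-1=\sum_{i\le j}(\ell_i-1)+R_j,\qquad R_j=\sum_{i\le j}(\Pi_{i-1}-1)(\ell_i-1).$$
Martingale orthogonality gives $\mathbb ER_j^2\lesssim b\sum_{i\le j}\mathbb E(\Pi_{i-1}-1)^2$. Since $mb\le1$, the discrete Grönwall inequality yields $\mathbb E(\Pi_j-1)^2\lesssim ma$ for $j\le m$. Consequently $\mathbb ER_m^2\lesssim m^2ba\le a$.

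The likelihood ratio of the block given $Z_0$ is $\mathbb E[\Pi_m\mid\mathcal G]$. Its $\chi^2$ divergence, averaged over $Z_0\sim\pi_0$, is therefore at most a constant times
$$\mathbb E\big(\mathbb E[M_T\mid\mathcal G]\big)^2+mb^2+a.$$
Finally, apply the chain rule over the at most $2n/m$ blocks. Using $\mathrm{KL}\le\chi^2$, $\pi_U\le C\pi_0$, $\mathrm{KL}(\pi_U\|\pi_0)\lesssim1$ and (14) proves the lemma. ∎

#### Step 5.c: Reduction to testing

Fix a nonzero $\zeta_0\in C_c^\infty((0,1)^d)$ and let $\zeta=\partial_1\zeta_0$. For an integer $N$ and a small constant $\delta>0$, define
$$U_\omega(x)=\delta N^{-\alpha}\sum_{j\in\{0,\dots,N-1\}^d}\omega_j\,\zeta(Nx-j),\qquad\omega\in\{0,1\}^{N^d}.$$
These functions have mean zero, and $\|\nabla^lU_\omega\|_\infty\lesssim\delta N^{l-\alpha}$ for $l\le\lfloor\alpha\rfloor+1$. Thus $U_\omega\in\mathcal U$ when $\delta$ is small. We also have $\|U_\omega\|_{H^t}\lesssim\delta N^{t-\alpha}$ for $-1\le t\le1$, where the case $t=-1$ uses $\zeta=\partial_1\zeta_0$.

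By Lemma B.5, at least $2^{N^d/8}$ of these functions have pairwise $L^2$ distance $\gtrsim\delta N^{-\alpha}$. The interpolation inequality $\|f\|_2^{1+r}\le\|f\|_{H^{-1}}^r\|f\|_{H^r}$ shows that their pairwise $H^r$ distance is $\gtrsim\delta N^{r-\alpha}$.

For $m\le N$, Lemma A.3 applies, and $\alpha>2$ gives
$$\mathrm{KL}(\mathbb P_{U_\omega}\|\mathbb P_0)\lesssim1+\delta^2nN^{-2\alpha}\big(1+N^{1/3}/m\big).$$
For the phase task, take $m=1$ and $N=\lceil n^{1/(2\alpha+d-1/3)}\rceil$. For the position task, take $N=\lceil n^{1/(2\alpha+d)}\rceil$ and $m=\lceil N^{1/3}\rceil$. In both cases the divergence is $O(1+\delta^2N^d)$.

For small $\delta$ and large $n$, Fano's inequality shows that every estimator has $H^r$ error $\gtrsim N^{r-\alpha}$ with probability at least $1/2$ under some $U_\omega$. This completes the proof of Theorem 5.1. ∎

## B Technical Lemmas

**Lemma B.1** (Regularization and mixing). *There is $\varrho<1$ such that the following hold for all $U\in\mathcal U$, with norms in $L^2(\pi_U)$.*

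1. *$\|P_U\partial_{x_l}f\|\lesssim\|f\|$ for every compactly supported $f\in C^1$.*
2. *$\|P_Uf\|\le\varrho\|f\|$ whenever $\int f\,d\pi_U=0$.*
3. *If $A$ depends on $(Z_l)_{l\le i}$ and $B$ depends on $(Z_l)_{l\ge j}$, with $j\ge i$, then $|\operatorname{Cov}(A,B)|\le\varrho^{j-i}(\operatorname{Var}A\operatorname{Var}B)^{1/2}$.*

*Proof.* We use the functional of Hérau (2007), and include the computation to show that the constants are uniform. First let $U$ be smooth and $f\in C_c^\infty$. Put $f_t=e^{tL_U}f$, $g=\nabla_vf_t$ and $h=\nabla_xf_t$. Then
$$\partial_tg=L_Ug+h-\gamma g,\qquad\partial_th=L_Uh-\nabla^2U\,g.$$
Define
$$\mathcal F(t)=M\|f_t\|^2+8t\|g\|^2-4t^2\langle g,h\rangle+t^3\|h\|^2.$$
The quadratic form in $(g,h)$ is positive definite for $t>0$. Differentiate, using
$$\langle L_Uu,u'\rangle+\langle u,L_Uu'\rangle=-2\gamma\langle\nabla_vu,\nabla_vu'\rangle.$$
The terms in $(\nabla_vg,\nabla_vh)$ equal $-2\gamma$ times the same quadratic form, so they can be dropped. For $t\le\tau$, what remains is
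$$\mathcal F'(t)\le(C-2\gamma M)\|g\|^2+Ct\|g\|\|h\|-t^2\|h\|^2.$$
This is nonpositive for a large constant $M$. Hence
$$\|P_Uf\|^2+c\|\nabla P_Uf\|^2\le\|f\|^2. \tag{15}$$
Approximation extends (15) to all $U\in\mathcal U$ and $f\in L^2(\pi_U)$. It also holds for the adjoint $P_U^\dagger$, which is $P_U$ conjugated by $v\mapsto-v$.

Part 1 follows from (15) and $\langle P_U\partial_{x_l}f,u\rangle=\langle f,(\partial_lU-\partial_{x_l})P_U^\dagger u\rangle$. Part 2 follows from (15) and the Poincaré inequality for $\pi_U$, whose constant is uniform because $\mu_U\asymp1$. Part 3 follows from part 2 by conditioning $A$ on $Z_i$ and $B$ on $Z_j$. ∎

**Lemma B.2** (Smoothness and stability). *Fix $\psi\in C_c^\infty(\mathbb R^d)$. For $U,U'\in\mathcal U$, let $u=P_U\psi$ and $u'=P_{U'}\psi$. Then $\nabla_v^3u$ is continuous and, with constants depending also on $\psi$,*
$$\|u\|_{C^1}+\|\nabla_vu\|_{C^1}+\|\nabla_v^3u\|_\infty\lesssim1,$$
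$$\|u-u'\|_\infty+\|\nabla_v(u-u')\|_\infty\lesssim\|\nabla(U-U')\|_\infty.$$

*Proof.* The semigroup for $U=0$ is $S_tf(z)=\mathbb Ef(A_tz+\Gamma_t)$, where $A_t(x,v)=(x+\beta(t)v,e^{-\gamma t}v)$ and $\beta(t)=(1-e^{-\gamma t})/\gamma$. For $0<t\le\tau$, the vector $\Gamma_t$ is centered Gaussian with covariance comparable to $\operatorname{diag}(t^3I,tI)$.

Differentiating the Gaussian density gives $\nabla_v^lS_tf(z)=\mathbb E[f(A_tz+\Gamma_t)H_{l,t}]$ for $l=1,2$. The weight $H_{l,t}$ is centered, does not depend on $z$, and has $L^2$ norm $O(t^{-l/2})$. Hence
$$\|\nabla_vS_tf\|_{C^a}\lesssim t^{-1/2}\|f\|_{C^a}\quad(a=0,\,1+\lambda),\qquad\|\nabla_v^3S_tf\|_\infty\lesssim t^{-1+\lambda/2}\|f\|_{C^{1+\lambda}}. \tag{16}$$
For the second bound, put one derivative on $f$ and two on the density. Then subtract $\nabla f(A_tz)$, which is allowed because $H_{2,t}$ is centered, and use the Hölder continuity of $\nabla f$.

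The function $u_t=e^{tL_U}\psi$ satisfies Duhamel's formula
$$u_t=S_t\psi-\int_0^tS_{t-s}(\nabla U\cdot\nabla_vu_s)\,ds. \tag{17}$$
For smooth $U$, all derivatives of $u_t$ are bounded, by differentiating the flow. By (16),
$$\|\nabla_vu_t\|_{C^{1+\lambda}}\lesssim1+\int_0^t(t-s)^{-1/2}\|\nabla_vu_s\|_{C^{1+\lambda}}\,ds.$$
The singular Grönwall inequality bounds the left side in terms of $\|U\|_{C^{2+\lambda}}$. Mollification and the Arzelà–Ascoli theorem extend this bound and (17) to all $U\in\mathcal U$.

The source term in (17) is thus bounded in $C^{1+\lambda}$, which bounds $\|u\|_{C^1}$. Since $t^{-1+\lambda/2}$ is integrable, (16) also shows that $\nabla_v^3u$ is bounded and continuous. For stability, subtract (17) for $U$ and $U'$, and apply (16) with $a=0$ and the same Grönwall inequality. ∎

**Lemma B.3** (Bernstein's inequality for Markov chains; Paulin, 2015). *Let $(Z_i)$ be a stationary Markov chain whose transition operator has norm at most $\varrho<1$ on mean-zero $L^2$ functions. For bounded real $f$ and $t\ge1$, with probability at least $1-2e^{-t}$,*
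$$\Big|\frac1n\sum_{i=1}^nf(Z_i)-\mathbb Ef(Z_0)\Big|\le C_\varrho\Big(\sqrt{\frac{t\operatorname{Var}f(Z_0)}n}+\frac{t\|f\|_\infty}n\Big).$$

**Lemma B.4** (Standard properties of Besov balls; see Triebel, 1983, and Giné & Nickl, 2016, Chapter 4). *Let $2\le p\le\infty$ and $\alpha>2+d/p$, and let $\mathcal B$ be a bounded subset of $B^\alpha_{p,\infty}(\mathbb T^d)$. The following hold for $f\in\mathcal B$, $0<\eta\le1$ and $K\ge1$.*

1. *$\mathcal B$ is bounded in $C^{2+\lambda}$ for $0<\lambda<\min(1,\alpha-2-d/p)$. The set $\{e^f:f\in\mathcal B\}$ is bounded in $B^\alpha_{p,\infty}$. The logarithm of the $\varepsilon$-covering number of $\mathcal B$ in $L^p$ is $O(\varepsilon^{-d/\alpha})$.*
2. *The product de la Vallée Poussin kernel $\mathcal K_\eta$ of order $\lceil1/\eta\rceil$ is a trigonometric polynomial of degree $O(1/\eta)$. It satisfies $\|\mathcal K_\eta\|_1\lesssim1$, $\|\mathcal K_\eta\|_\infty\lesssim\eta^{-d}$ and $\|f-\mathcal K_\eta*f\|_p\lesssim\eta^\alpha$.*
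3. *$\|\nabla f\|_p+\eta^{d/p}\|\nabla f\|_\infty\lesssim\eta^{-1}\|f\|_p+\eta^{\alpha-1}$.*
4. *$\sum_{|k|>K}|k|^{2r}|f_k|^2\lesssim K^{2r-2\alpha}$ for $0\le r<\alpha$.*

**Lemma B.5** (Varshamov–Gilbert and Fano; Tsybakov, 2009, Chapter 2). *For $q\ge8$, the cube $\{0,1\}^q$ contains at least $2^{q/8}$ points at pairwise Hamming distance at least $q/8$. Suppose that $M\ge2$ parameters are at pairwise distance at least $2\varepsilon$, and that their laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le A$ for some law $\mathbb P_0$. Then every estimator has error at least $\varepsilon$ with probability at least $1-(A+\log2)/\log M$ under one of these parameters.*
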